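# A SHORT PROOF OF THE WEBER SET THEOREM FOR REGULAR ALGEBRAIC POSETS WITH THE MODULAR CHAIN PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Kern proved that, on a regular algebraic poset with the modular chain property, every modular function below a given function $f$ lies below a member of the Weber set of $f$. A short direct proof is given. It constructs the required member by averaging along a one-line recursion and uses no separating hyperplane, linear programming duality or theory of polyhedra.

As a complement, we show under the same assumptions that the coefficients of the convex combination are given by a product formula whenever the modular function lies strictly below $f$.

*Mathematics Subject Classification.* 90C27, 91A12.

*Key words and phrases.* Cooperative game, core, modular function, poset, submodular, Weber set.

## 1. Introduction

Every core allocation of a cooperative game is a convex combination of marginal vectors. Weber [1988] proved this by induction on the number of players, and Derks [1992] found the now standard short proof by a separating hyperplane. Versions for restricted cooperation are due to Derks and Gilles [1995] and to Grabisch [2011], who also argues by separation. For classical games, the inclusion can furthermore be derived from differences of convex sets (Pechersky [2015]) or from generalized gradients of the Lovász extension (*cf.* Adam and Kroupa [2015]).

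Faigle and Kern [1998] replace coalitions by the elements of an algebraic poset and allocations by modular functions. Their main theorem (Theorem 5.1 there) states that
$$\mathcal P(f)\subseteq \mathcal W(f)+\mathcal P(0)$$
holds for every function $f$ on a regular algebraic poset with the modular chain property. Here $\mathcal P(f)$ consists of the modular functions below $f$, and $\mathcal W(f)$ is the Weber set. Their proof, the only one we know in this generality, extends that of Derks and has four steps:

1. The Minkowski sum $\mathcal W(f)+\mathcal P(0)$ is a polyhedron.
2. A supposed counterexample is strictly separated from it.
3. Linear programming duality converts the separating functional into non-negative weights on the poset.
4. The weights are moved onto a chain, and a Weber function for this chain gives a contradiction.

We give a proof of the full theorem that does without the first three steps. The idea is to compare functions pointwise and to record, at each element of the poset, by how much the Weber functions chosen so far have fallen short. These deficits are non-negative by construction, so the modular chain property applies to them directly and selects the next Weber function. Expanding a square shows that the deficits after $k$ rounds are $O(\sqrt k)$. Hence the average deficit tends to zero.

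The one-line calculation (3.2) below is retained from the fourth step of Faigle and Kern. The estimate of the square is the device of Blackwell's [1956] approachability theorem, and the truncated recursion is known in game solving as regret matching$^+$ (Tammelin [2014], after Hart and Mas-Colell [2000]). Lehrer [2003] studies allocation processes that converge to the core. Our contribution is the observation that the modular chain property is just what this recursion needs.

We add a second proof, in which the coefficients are written down and the unwanted terms cancel in pairs. The coefficients have the form of the barycentric coordinates of Wachspress [1975] and Warren [1996] for convex polytopes (see also Ju *et al.* [2005]), although $f$ need not be submodular here. This proof is very short for classical games. In general it is longer than the first, and it is included because it gives more information.

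Section 2 contains the definitions and an interpolation lemma. The short proof and its standard consequences are in Section 3. The product formula, on which the short proof does not depend, is derived in Section 4.

## 2. Algebraic Posets and Modular Functions

We use the model of Faigle and Kern [1998]. Let $(\mathcal L,\le)$ be a finite poset with a greatest element. Elements $A,B,C$ form an *algebraic triple* if $A$ and $B$ are incomparable, $C$ covers $B$, and $A<C$. The poset is *algebraic* if it carries a partial operation $\wedge$ such that $A\wedge B$ is defined and $A\wedge B\le B$ for each such triple.

A function $f\in\mathbb R^{\mathcal L}$ is *submodular* if
$$f(A)\ \ge\ f(A\wedge B)+f(C)-f(B)$$
for all algebraic triples, and *modular* if equality always holds. The modular functions form a vector space $\mathcal M$, which contains the constants. $\mathcal L$ is *regular* if every maximal chain has exactly $\dim\mathcal M$ elements.

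Functions are compared pointwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the standard inner product and norm on $\mathbb R^{\mathcal L}$, and $h^+$ for the pointwise maximum of $h$ and $0$. Identifying non-negative functionals with non-negative vectors, we can state the *modular chain property* as follows.

**(MC)** For every $\rho\in\mathbb R^{\mathcal L}_+$ there is some $\rho^*\in\mathbb R^{\mathcal L}_+$ whose support is a chain and which satisfies $\langle\rho^*,m\rangle=\langle\rho,m\rangle$ for all $m\in\mathcal M$.

Given $f\in\mathbb R^{\mathcal L}$, put
$$\mathcal P(f):=\{m\in\mathcal M\mid m\le f\}.$$
A *Weber function* is a modular function that agrees with $f$ on some maximal chain. The *Weber set* $\mathcal W(f)$ is the convex hull of the Weber functions.

We need to know that Weber functions exist and are finite in number. For completeness, we include the argument of Faigle and Kern. Relative to a maximal chain $\mathcal C=\{C_1<\dots<C_n\}$, the *level* of $A\in\mathcal L$ is the least $k$ with $A\le C_k$.

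**Lemma 2.1.** *A modular function on an algebraic poset is determined by its values on any maximal chain $\mathcal C$. If the poset is regular, every $f$ agrees on $\mathcal C$ with exactly one modular function $w_{\mathcal C}$.*

*Proof.* Only $C_1$ has level 1. If $A$ has level $k>1$, there is some $A'\le C_{k-1}$ with
$$m(A)=m(A')+m(C_k)-m(C_{k-1})\quad\text{for all } m\in\mathcal M. \tag{2.1}$$
Indeed, for $A=C_k$ take $A'=C_{k-1}$. Otherwise $(A,C_{k-1},C_k)$ is an algebraic triple, and we take $A'=A\wedge C_{k-1}$. By induction on the level, the restriction map $\mathcal M\to\mathbb R^{\mathcal C}$ is injective. In the regular case the dimensions agree, so it is bijective. $\diamond$

## 3. Averages of Weber Functions

**Theorem 3.1** (Faigle and Kern). *If the algebraic poset $\mathcal L$ is regular and satisfies (MC), then*
$$\mathcal P(f)\subseteq\mathcal W(f)+\mathcal P(0)\quad\textit{for all } f\in\mathbb R^{\mathcal L}.$$

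*Proof.* Let $x\in\mathcal P(f)$. We need some $w\in\mathcal W(f)$ with $x\le w$, for then $x-w\in\mathcal P(0)$.

Start with $\rho_0=0$. Given $\rho_k\ge0$, take $\rho_k^*$ as in (MC) and a Weber function $w_k$ that agrees with $f$ on the chain $\operatorname{supp}(\rho_k^*)$. Put
$$\rho_{k+1}:=(\rho_k+x-w_k)^+. \tag{3.1}$$
Since $x-w_k$ is modular and $x\le f$,
$$\langle\rho_k,x-w_k\rangle=\langle\rho_k^*,x-w_k\rangle=\langle\rho_k^*,x-f\rangle\le0. \tag{3.2}$$
If $D$ is the largest distance from $x$ to a Weber function, we obtain
$$\|\rho_{k+1}\|^2\le\|\rho_k+x-w_k\|^2\le\|\rho_k\|^2+D^2,$$
and so $\|\rho_k\|\le D\sqrt k$. By (3.1), $x-w_j\le\rho_{j+1}-\rho_j$. Summing over $j<k$ gives, pointwise,
$$x-\frac{w_0+\dots+w_{k-1}}{k}\ \le\ \frac{\rho_k}{k}\ \le\ \frac{D}{\sqrt k}. \tag{3.3}$$
The averages lie in the compact set $\mathcal W(f)$, and any accumulation point $w$ of them satisfies $x\le w$. $\diamond$

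We remark that (3.3) is also an approximation result: an average of $k$ Weber functions already dominates $x$ up to the error $D/\sqrt k$. We make no claim of efficiency, since $\rho_k$ has $|\mathcal L|$ coordinates.

The usual consequences now follow as in Faigle and Kern [1998].

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the equality $\mathcal P(f)=\mathcal W(f)+\mathcal P(0)$ holds exactly when $f$ is submodular.*

*Proof.* Let $f$ be submodular. For each maximal chain $\mathcal C$, the function $f-w_{\mathcal C}$ vanishes on $\mathcal C$ and satisfies (2.1) with "$\ge$". It is therefore non-negative, by induction on the level. So $\mathcal W(f)+\mathcal P(0)\subseteq\mathcal P(f)$, and Theorem 3.1 gives equality.

Conversely, equality implies $w_{\mathcal C}\le f$ for all $\mathcal C$. Given an algebraic triple $(A,B,C)$, take $\mathcal C$ through $A\wedge B\le B<C$. Then
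$$f(A)\ge w_{\mathcal C}(A)=f(A\wedge B)+f(C)-f(B). \qquad\diamond$$

**Example 3.1.** Let $\mathcal L=(2^E,\subseteq,\cap)$ with $|E|=d$. The functions $A\mapsto r+\sum_{e\in A}x_e$ are modular. By Lemma 2.1 there are no others, and $\mathcal L$ is regular.

To check (MC), let $\rho\ge0$ and $c_e=\sum_{A\ni e}\rho(A)$. Number the players so that $c_1\ge\dots\ge c_d$, and put $c_0=\sum_A\rho(A)$ and $c_{d+1}=0$. The weights $c_j-c_{j+1}$ on the sets $\{1,\dots,j\}$, $0\le j\le d$, define a suitable $\rho^*$.

Now let $f(\emptyset)=0$ and let $x$ be in the core, *i.e.*, $x\in\mathcal P(f)$, $x(\emptyset)=0$ and $x(E)=f(E)$. Take $w\in\mathcal W(f)$ with $y:=w-x\ge0$. For all $A$,
$$y(A)+y(E\setminus A)=y(\emptyset)+y(E)=0.$$
So $x=w$, which is Weber's theorem.

## 4. Explicit Coefficients

Throughout this section, $\mathcal L$ is a regular algebraic poset satisfying (MC), and $n=\dim\mathcal M$. For a maximal chain $\mathcal C=\{C_1<\dots<C_n\}$, let $u_{\mathcal C,i}$ be the modular function with value 1 at $C_i$ and value 0 on the rest of $\mathcal C$.

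**Example 4.1.** In $2^E$, let $1<i<n$, and let $e$ and $e'$ be the players that enter the chain at $C_i$ and $C_{i+1}$. Then
$$u_{\mathcal C,i}(A)=|A\cap\{e\}|-|A\cap\{e'\}|.$$
Exchanging $e$ and $e'$ changes only the $i$th member of the chain and reverses the sign of this function.

We show that such an exchange is available in general, unless $u_{\mathcal C,i}\ge0$.

Let $a_i$ be the modular function with $a_i(C_j)=1$ for $j\ge i$ and $a_i(C_j)=0$ for $j<i$. Thus $a_1=1$, $a_{n+1}=0$ and $u_{\mathcal C,i}=a_i-a_{i+1}$. Induction with (2.1) shows for every $A$ of level $k$ that
$$a_i(A)\in\{0,1\}\ \ (i<k),\qquad a_k(A)=1,\qquad a_i(A)=0\ \ (i>k). \tag{4.1}$$
In particular, $a_{j+1}+\dots+a_n$ is non-negative and vanishes exactly at the elements $A\le C_j$. Since every $Z\in\mathcal L$ lies on a maximal chain, there is a modular function $h_Z\ge0$ with zero set $\{A\mid A\le Z\}$.

**Lemma 4.1.** *Suppose that $u=u_{\mathcal C,i}$ takes a negative value. Then $1<i<n$, and exactly one other maximal chain $\mathcal C'$ differs from $\mathcal C$ only in its $i$th member. Moreover, $u_{\mathcal C',i}=-u$.*

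*Proof.* Choose $A$ of least level with $u(A)<0$. By (4.1), $a_i(A)=0$ and $a_{i+1}(A)=1$. So $1<i<n$, and the level of $A$ is at least $i+1$. It equals $i+1$, since otherwise (2.1) would give $u(A')=u(A)$ for an element $A'$ of smaller level.

Apply (MC) to the indicator function $\rho$ of $\{A,C_{i-1}\}$. A non-negative modular function vanishes on $\operatorname{supp}(\rho)$ if and only if it vanishes on $\operatorname{supp}(\rho^*)$. In particular $\rho^*\neq0$. Let $S$ be the greatest element of its support.

The function $h_S$ vanishes on $\operatorname{supp}(\rho^*)$. Hence $A\le S$ and $C_{i-1}\le S$, and so $C_{i-1}<S$. The functions $h_{C_{i+1}}$ and $a_i$ vanish on $\operatorname{supp}(\rho)$. Hence $S\le C_{i+1}$ and $S\notin\{C_i,C_{i+1}\}$. We have found an element with
$$C_{i-1}<S<C_{i+1},\qquad S\ne C_i. \tag{4.2}$$

Now consider any $S$ satisfying (4.2). Replacing $C_i$ by $S$ gives a chain $\mathcal C'$ with $n$ elements, which is maximal by regularity. As $C_i$ covers $C_{i-1}$, the level of $S$ is $i+1$. So $u(S)\in\{0,-1\}$ by (4.1). By Lemma 2.1, $u$ cannot vanish on all of $\mathcal C'$. Thus $u(S)=-1$ and $u_{\mathcal C',i}=-u$.

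If $T\ne S$ also satisfied (4.2), the previous paragraph, applied to $\mathcal C$ and to $\mathcal C'$, would give both $u(T)=-1$ and $-u(T)=-1$. So $\mathcal C'$ is unique. $\diamond$

**Theorem 4.1.** *Let $\mathcal L$ be a regular algebraic poset satisfying (MC), and let $x\in\mathcal P(f)$. Assume that $g:=f-x$ is positive at every element that is neither minimal nor maximal in $\mathcal L$. Then*
$$x\ \le\ \frac{\sum_{\mathcal C}p_{\mathcal C}\,w_{\mathcal C}}{\sum_{\mathcal C}p_{\mathcal C}},\qquad\textit{where}\quad p_{\mathcal C}:=\prod_{1<j<n}\frac1{g(C_j)}$$
*and the sums run over all maximal chains.*

*Proof.* The modular function $w_{\mathcal C}-x$ agrees with $g$ on $\mathcal C$. Hence
$$\sum_{\mathcal C}p_{\mathcal C}\,(w_{\mathcal C}-x)=\sum_{\mathcal C}\sum_{i=1}^n p_{\mathcal C}\,g(C_i)\,u_{\mathcal C,i}.$$
Call $(\mathcal C,i)$ *bad* if $u_{\mathcal C,i}$ takes a negative value. Its partner $(\mathcal C',i)$ from Lemma 4.1 is bad as well, because $u_{\mathcal C',i}(C_i)=-1$. By uniqueness, the bad terms fall into pairs.

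The coefficient $p_{\mathcal C}\,g(C_i)$ of a bad term depends only on $\mathcal C\setminus\{C_i\}$, so the two terms of each pair cancel. All remaining terms are non-negative. $\diamond$

For arbitrary $x\in\mathcal P(f)$ and $\varepsilon>0$, Theorem 4.1 applies to $x-\varepsilon$. Letting $\varepsilon\to0$ and using the compactness of $\mathcal W(f)$, we obtain Theorem 3.1 a second time.

For classical games, Example 4.1 takes the place of Lemma 4.1, since $u_{\mathcal C,1}$ and $u_{\mathcal C,n}$ are non-negative. Together with Example 3.1, this gives an explicit form of Weber's theorem. If $x$ is a core vector with $x(A)<f(A)$ for all $\emptyset\ne A\ne E$, then $x$ is the weighted average of the marginal vectors in which an ordering of the players has weight
$$\prod_A\frac1{f(A)-x(A)},$$
the product being taken over its proper non-empty initial segments $A$.
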